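\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumerate}

\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{remark}{Remark}[section]
\newtheorem{example}{Example}[section]

\newcommand{\R}{\mathbb R}
\newcommand{\N}{\mathbb N}
\newcommand{\Z}{\mathbb Z}
\newcommand{\E}{{\rm E}}
\newcommand{\Prob}{{\rm P}}
\newcommand{\I}{\mathbb I}

\title{Two test functions for discrete Stein characterizations\\ and Poisson information bounds}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give short proofs of Ley and Swan's two Stein characterizations of laws on an integer interval, adding the boundary and non-degeneracy conditions without which they fail. We also prove their Fisher information bounds on the total variation distance to a Poisson law, for laws with support $\N$ or, in the case of the first bound, $\{0,\ldots,N\}$. The Stein factor behind these bounds is obtained by completing a square.
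\end{abstract}

\section{Foreword and conventions}

This note gives simpler, self-contained proofs of the results of Ley and Swan \cite{LS12}. That paper does not single out a main theorem, so we treat all three candidates: the two Stein characterizations (Theorems 2.1 and 3.1 there) and the Poisson approximation bounds (Proposition 4.1 there). These keep their numbers below. We also derive the two score identities which link them in \cite{LS12}.

The argument rests on two test functions. The first turns the expectation of the Stein operator into a $\chi^2$ divergence, which gives both characterizations. The second, a cubic polynomial, is the principal simplification. The difficulty in the Poisson bounds lies in the Stein factor $1\wedge\sqrt{2/(e\lambda)}$, which \cite{LS12} quotes from \cite{E05}. One identity for our cubic gives the smaller factor $1\wedge(2\lambda)^{-1/2}$. This constant is due to Eichelsbacher \cite{E26}, and only its proof is offered as new. The shortest earlier arguments that we know, those of \cite{GR13} and \cite{E26}, are compared with ours in Remarks \ref{rem:GR} and \ref{rem:E}.

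Some statements of \cite{LS12} are false as printed. The direct halves of the characterizations need a boundary condition when the support is infinite, the parametric converse needs a derivative not to vanish, and the first score identity counts one term twice. We explain each correction where it occurs. The converse in Theorem 2.1 and the bounds in Proposition 4.1 need no correction and are proved in full.

As in \cite{LS12}, a \emph{density} is a probability mass function, $[a,b]$ is an interval of integers and $\N=\{0,1,\ldots\}$. A ratio with denominator $p(x)$ is set to $0$ outside the support of $p$. We write $\Delta g(x)=g(x+1)-g(x)$ and $\|p-q\|_{TV}=\frac12\sum_x|p(x)-q(x)|$. We call $g:\Z\to\R$ \emph{admissible} if $\sum_x|\Delta g(x)|<\infty$ and $g(x)\to0$ as $x\to\pm\infty$. Every finitely supported function is admissible.

\section{The first characterization}

Let $p$ be a density with support $S=[a,b]$, where $-\infty\le a<b\le\infty$, and let $Z\sim p$. Denote by $\mathcal F_1(p)$ the class of $f:\Z\to\R$ with $fp$ bounded and $f(a)=0$, the latter condition being void if $a=-\infty$. Put
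\[
\mathcal T_1(f,p)(x)=\frac{\Delta(fp)(x)}{p(x)}\,\I_S(x).
\]

\begin{theorem}[Discrete density approach]\label{th:one}
Let $X$ be a real-valued discrete random variable with $\Prob(X\in S)>0$.
\begin{enumerate}[(1)]
\item If $f\in\mathcal F_1(p)$ and $\mathcal T_1(f,p)(Z)$ is integrable, then
\[
\E[\mathcal T_1(f,p)(Z)]=(fp)(b+1)-(fp)(a),
\]
where values at infinite endpoints are limits. In particular the expectation is $0$ when $fp$ is admissible, and so for all $f\in\mathcal F_1(p)$ when $S$ is finite.
\item If $\E[\mathcal T_1(f,p)(X)]=0$ for all $f\in\mathcal F_1(p)$ with $fp$ admissible, then the law of $X$ given $X\in S$ is $p$.
\end{enumerate}
\end{theorem}

\begin{proof}
The expectation in (1) is the absolutely convergent telescoping sum $\sum_{x\in S}\Delta(fp)(x)$.

For (2), let $q$ be the density of $X$ given $X\in S$, and set $g(x)=\sum_{k<x}(q(k)-p(k))$. This function is admissible and vanishes for $x\le a$ and for $x>b$. So $f=g/p$ may be used as a test function, and since $\Delta g=q-p$ sums to zero,
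\[
0=\frac{\E[\mathcal T_1(f,p)(X)]}{\Prob(X\in S)}
=\sum_{x\in S}q(x)\,\frac{q(x)-p(x)}{p(x)}
=\sum_{x\in S}\frac{(q(x)-p(x))^2}{p(x)}.
\]
Hence $q=p$.
\end{proof}

\begin{remark}\label{rem:boundary}
In \cite{LS12} the expectation in (1) is said to vanish on all of $\mathcal F_1(p)$. For $S=\N$ and $f=\I_{[1,\infty)}/p$ it equals $1$, so a boundary condition is needed. The later paper \cite{LS13} imposes one. Part (2) contains the converse stated in \cite{LS12}, since its hypothesis involves fewer test functions.
\end{remark}

\begin{remark}\label{rem:GR}
The proofs in \cite{LS12,LS13} solve the Stein equation for every half-line. Our $f$ is the solution for the single function $q/p$. Goldstein and Reinert \cite[Proposition 2.1]{GR13} use point masses instead. In the present notation, $f=\I_{\{m\}}$ with $m-1,m\in S$ gives $q(m-1)/p(m-1)=q(m)/p(m)$, so $q/p$ is constant and therefore equal to $1$. Their argument uses only finitely supported $f$, so (2) also holds if $f(-\infty)=0$ is read as a limit. It is already very short, and the gain from using one function and no recursion is modest.
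\end{remark}

The link with score functions is a summation by parts. Take $S=\N$, let $q$ have support $[0,N]$ with $N\le\infty$, and let $l$ be integrable under $p$ and $q$. Write
\[
u=q/p,\qquad G(x)=\sum_{k<x}\big(l(k)-\E_p[l(X)]\big)p(k).
\]

\begin{proposition}\label{pr:parts}
Whenever the series on the right converges,
\begin{equation}\label{eq:parts}
\E_q[l(X)]-\E_p[l(X)]=\sum_{m\ge1}G(m)\big(u(m-1)-u(m)\big).
\end{equation}
\end{proposition}

\begin{proof}
Since $G(0)=0$,
\[
\sum_{x=0}^{n-1}u(x)\Delta G(x)=\sum_{m=1}^{n}G(m)\big(u(m-1)-u(m)\big)+G(n)u(n).
\]
The sum on the left converges absolutely to $\E_q[l(X)]-\E_p[l(X)]$, so $G(n)u(n)$ has a limit. If this limit were nonzero, then $|G(n+1)/G(n)-1|=O(u(n)|\Delta G(n)|)$ would be summable over large $n$, and $G(n)$ would tend to a nonzero limit. But $G(n)\to0$.
\end{proof}

For $x\in[0,N]$ let $r_1(x)=p(x+1)/p(x)-q(x+1)/q(x)$. The term $m=x+1$ of \eqref{eq:parts} is $q(x)\,(G/p)(x+1)\,r_1(x)$, and the terms with $m>N+1$ vanish. Thus
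\[
\E_q[l(X)]-\E_p[l(X)]=\E_q\big[(G/p)(X+1)\,r_1(X)\big]
\]
whenever the right side exists. This is identity (2.6) of \cite{LS12} without its error term. That term repeats the contribution of $x=N$, and it no longer appears in \cite[Lemma 2.1]{LS13}.

\section{A second characterization}

Now let $p=p_\theta$ belong to a family which is differentiable in $\theta$ and has a fixed support $S=[a,b]$, with $a$ finite. Put $\tilde p(x)=\partial_\theta\big(p_\theta(x)/p_\theta(a)\big)$, which vanishes at $a$ and outside $S$. Denote by $\mathcal F_2(p)$ the class of $f:\Z\to\R$ with $f\tilde p$ bounded, and let
\[
\mathcal T_2(f,p)(x)=\frac{\Delta(f\tilde p)(x)}{p(x)}\,\I_S(x).
\]

\begin{theorem}[Parametric discrete density approach]\label{th:two}
Let $Z$ and $X$ be as in Theorem \ref{th:one}.
\begin{enumerate}[(1)]
\item If $f\in\mathcal F_2(p)$ and $\mathcal T_2(f,p)(Z)$ is integrable, then $\E[\mathcal T_2(f,p)(Z)]=(f\tilde p)(b+1)$, read as a limit if $b=\infty$. In particular the expectation is $0$ when $f\tilde p$ is admissible.
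\item Suppose that $\tilde p$ has no zero in $S\setminus\{a\}$. If $\E[\mathcal T_2(f,p)(X)]=0$ for all $f\in\mathcal F_2(p)$ with $f\tilde p$ admissible, then the law of $X$ given $X\in S$ is $p$.
\end{enumerate}
\end{theorem}

\begin{proof}
The sum in (1) telescopes as before. For (2), take $g$ from the proof of Theorem \ref{th:one}, and let $f=g/\tilde p$ on $S\setminus\{a\}$ and $f=0$ elsewhere. Then $f\tilde p=g$, so $\mathcal T_2(f,p)=\mathcal T_1(g/p,p)$ and the same computation applies.
\end{proof}

\begin{remark}
The hypothesis on $\tilde p$ is missing from \cite{LS12}, and it is necessary. If $\tilde p(c)=0$ for some $c\in S\setminus\{a\}$, let $X$ have the law of $Z$ given $Z<c$. This law is not $p$, yet $\E[\mathcal T_2(f,p)(X)]=(f\tilde p)(c)/\Prob(Z<c)=0$ for every $f$. A boundary condition in (1) is needed as in Remark \ref{rem:boundary}.
\end{remark}

Suppose further, as in \cite{LS12}, that $p$ and $q$ have support $\N$ and that $\tilde p(x+1)/p(x)$ is a nonzero constant on $\N$. The second score function is
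\[
r_2(x)=\frac{\tilde p(x+1)}{p(x)}\,\frac{q(x-1)}{q(x)}-\frac{\tilde p(x)}{p(x)}.
\]
It satisfies $r_2(0)=0$ and $q(m)r_2(m)=\tilde p(m)(u(m-1)-u(m))$ for $m\ge1$. Setting $(G/\tilde p)(0)=0$, we can therefore rewrite \eqref{eq:parts} as
\[
\E_q[l(X)]-\E_p[l(X)]=\E_q\big[(G/\tilde p)(X)\,r_2(X)\big]
\]
whenever the right side exists. This is identity (3.4) of \cite{LS12}.

\section{The Poisson target}

This section uses none of the preceding results. Let $p$ be the Poisson density with mean $\lambda>0$ and let $Z\sim p$. Since $(x+1)p(x+1)=\lambda p(x)$,
\[
\mathcal T_1(f,p)(x)=\frac{\lambda f(x+1)}{x+1}-f(x),\qquad x\in\N.
\]
For an integer $m\ge1$, consider the gap
\[
\delta_m=\E[Z\mid Z\ge m]-\E[Z\mid Z<m].
\]
Summing $(x-\lambda)p(x)=xp(x)-(x+1)p(x+1)$ gives $mp(m)$ over $x\ge m$ and $-mp(m)$ over $0\le x<m$. Hence
\begin{equation}\label{eq:gap}
\delta_m=\frac{mp(m)}{\Prob(Z\ge m)}+\frac{mp(m)}{\Prob(Z<m)}=\frac{mp(m)}{\Prob(Z<m)\,\Prob(Z\ge m)}.
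\end{equation}

\begin{lemma}\label{le:gap}
For all $m\ge1$ we have $\delta_m\ge1\vee\sqrt{2\lambda}$.
\end{lemma}

\begin{proof}
The bound $\delta_m\ge1$ is clear from the definition. Let $s=\pm\sqrt{2\lambda}$ and
\[
f(x)=x(x-m)(x-\lambda-2s).
\]
With $c=3m+\lambda-1$, completing the square gives
\begin{align*}
\mathcal T_1(f,p)(x)&=\lambda(2x+1-m-\lambda-2s)-(x-m)(x-\lambda)(x-\lambda-2s)\\
&=\lambda(4x-c-2s)-(x-m)(x-\lambda-s)^2.
\end{align*}
Since $fp$ vanishes at $0$, at $m$ and at infinity, telescoping shows that $\mathcal T_1(f,p)(Z)$ has mean zero on each of the events $\{Z\ge m\}$ and $\{Z<m\}$. The product $(Z-m)(Z-\lambda-s)^2$ is nonnegative on the first event and nonpositive on the second. Taking $s>0$ on the first and $s<0$ on the second, we get
\begin{equation}\label{eq:two}
4\,\E[Z\mid Z\ge m]\ge c+2\sqrt{2\lambda},\qquad
4\,\E[Z\mid Z<m]\le c-2\sqrt{2\lambda}.
\end{equation}
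Subtracting gives $\delta_m\ge\sqrt{2\lambda}$.
\end{proof}

The scaled Fisher information of \cite{KHJ05} and the discrete Fisher information of \cite{BJKM10} are, respectively,
\[
\mathcal K_1=\lambda\,\E_q\left[\left(\frac{(X+1)q(X+1)}{\lambda q(X)}-1\right)^2\right],\qquad
\mathcal K_2=\E_q\left[\left(\frac{\lambda q(X-1)}{q(X)}-X\right)^2\right].
\]

\begin{proposition}\label{pr:main}
Let $q$ be a density with support $[0,N]$, where $N\le\infty$, and put $H_0(\lambda)=1\wedge(2\lambda)^{-1/2}$. Then
\[
\|p-q\|_{TV}\le\sqrt\lambda\,H_0(\lambda)\sqrt{\mathcal K_1}
\qquad\text{and, if $N=\infty$,}\qquad
\|p-q\|_{TV}\le H_0(\lambda)\sqrt{\mathcal K_2}.
\]
\end{proposition}

\begin{proof}
Let $u=q/p$ and, for $m\ge1$,
\[
d(m)=mq(m)-\lambda q(m-1)=mp(m)\big(u(m)-u(m-1)\big).
\]
Let $Z'$ be an independent copy of $Z$. As $\E[u(Z')]=1$,
\[
\|p-q\|_{TV}=\tfrac12\E|u(Z)-1|\le\tfrac12\E|u(Z)-u(Z')|=\sum_{0\le x<y}p(x)p(y)\,|u(y)-u(x)|.
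\]
Bound $|u(y)-u(x)|$ by $\sum_{x<m\le y}|u(m)-u(m-1)|$ and exchange the nonnegative sums. By \eqref{eq:gap} and Lemma \ref{le:gap},
\begin{equation}\label{eq:L1}
\begin{split}
\|p-q\|_{TV}&\le\sum_{m\ge1}\Prob(Z<m)\,\Prob(Z\ge m)\,|u(m)-u(m-1)|\\
&=\sum_{m\ge1}\frac{|d(m)|}{\delta_m}\le H_0(\lambda)\sum_{m\ge1}|d(m)|.
\end{split}
\end{equation}
Finally, $d(m)=0$ for $m>N+1$, and
\[
\sum_{m=1}^{N+1}\frac{d(m)^2}{q(m-1)}=\lambda\mathcal K_1
\qquad\text{and, if $N=\infty$,}\qquad
\sum_{m\ge1}\frac{d(m)^2}{q(m)}=\mathcal K_2.
\]
By the Cauchy--Schwarz inequality, each of these sums is at least $\big(\sum_{m\ge1}|d(m)|\big)^2$.
\end{proof}

Since $1/2<2/e$, we have $H_0(\lambda)\le1\wedge\sqrt{2/(e\lambda)}$. Proposition \ref{pr:main} therefore implies \cite[Proposition 4.1]{LS12}, with the error term there replaced by $0$ as in \cite{LS13}.

\begin{remark}\label{rem:E}
The number $1/\delta_m$ is the exact Stein factor at the point $m$ for indicator test functions; see \cite{BX01} and \cite[(2.6)]{E26}. The classical bound $\sqrt{2/(e\lambda)}$ comes from a coupling of immigration--death processes and an estimate of the largest Poisson probability \cite[Remark 10.2.4]{BHJ92}. Eichelsbacher \cite[Theorem 3.1 and Section 4]{E26} obtains $(2\lambda)^{-1/2}$ by an extremal argument. He shows that a maximizing index exists, compares it with both neighbours through forward and backward recurrences for two Mills ratios, treats the first index separately, and combines the resulting quadratic inequalities. In Lemma \ref{le:gap} these steps are replaced by one polynomial identity, valid at every $m$.

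Formula \eqref{eq:gap} and its consequence, the factor $1$, already appear in \cite[Section 4.1]{E26}. The first step of \eqref{eq:L1} is the standard two-copy proof of an $L^1$ Poincar\'e inequality on the line. Bounding Gaussian Mills ratios through inequalities between truncated moments goes back at least to Birnbaum \cite{B42}, and \eqref{eq:two} is a Poisson analogue of a linearized form of Sampford's inequality \cite{S53}.
\end{remark}

\begin{example}
Let $q$ be the binomial density with parameters $n>\lambda$ and $\lambda/n$. The expression squared in $\mathcal K_1$ is $(\lambda-X)/(n-\lambda)$, so $\mathcal K_1=\lambda^2/(n(n-\lambda))$ and
\[
\|p-q\|_{TV}\le\frac{1}{\sqrt2}\,\frac{\lambda}{\sqrt{n(n-\lambda)}}.
\]
The corresponding bound in \cite[Example 4.1]{LS12} has $\sqrt{2/e}$ in place of $1/\sqrt2$, and a remainder term.
\end{example}

\section{Closing comments}

Inequality \eqref{eq:L1} holds for every density $q$ on $\N$, since the support assumptions enter only in the Cauchy--Schwarz step. Its weights $1/\delta_m$ cannot be lowered. Indeed, if $q$ is the law of $Z$ given $Z<m$, then only $d(m)$ is nonzero and $\|p-q\|_{TV}=\Prob(Z\ge m)=|d(m)|/\delta_m$. The uniform bound $H_0(\lambda)$ on these weights is not optimal. The longer argument of \cite{E26} improves it slightly, with the same leading constant $1/\sqrt2$, and also covers binomial targets and negative binomial targets of shape at least $1$.

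\begin{thebibliography}{99}

\bibitem{BHJ92} A. D. Barbour, L. Holst and S. Janson (1992). \emph{Poisson Approximation}. Oxford University Press.

\bibitem{BJKM10} A. D. Barbour, O. Johnson, I. Kontoyiannis and M. Madiman (2010). Compound Poisson approximation via information functionals. \emph{Electron. J. Probab.} \textbf{15}. arXiv:1004.3692.

\bibitem{B42} Z. W. Birnbaum (1942). An inequality for Mill's ratio. \emph{Ann. Math. Statist.} \textbf{13}, 245--246.

\bibitem{BX01} T. C. Brown and A. Xia (2001). Stein's method and birth-death processes. \emph{Ann. Probab.} \textbf{29}, 1373--1403.

\bibitem{E26} P. Eichelsbacher (2026). Stein solution factors via Mills ratios: affine birth rates and symmetric potential distributions. arXiv:2609.25380.

\bibitem{E05} T. Erhardsson (2005). Stein's method for Poisson and compound Poisson approximation. In \emph{An Introduction to Stein's Method} (A. D. Barbour and L. H. Y. Chen, eds.). Singapore University Press.

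\bibitem{GR13} L. Goldstein and G. Reinert (2013). Stein's method for the Beta distribution and the P\'olya--Eggenberger urn. \emph{J. Appl. Probab.} \textbf{50}. arXiv:1207.1460.

\bibitem{KHJ05} I. Kontoyiannis, P. Harremo\"es and O. Johnson (2005). Entropy and the law of small numbers. \emph{IEEE Trans. Inform. Theory} \textbf{51}. arXiv:math/0211020.

\bibitem{LS12} C. Ley and Y. Swan (2012). Discrete Stein characterizations and discrete information distances. arXiv:1201.0143.

\bibitem{LS13} C. Ley and Y. Swan (2013). Local Pinsker inequalities via Stein's discrete density approach. \emph{IEEE Trans. Inform. Theory} \textbf{59}. arXiv:1211.3668.

\bibitem{S53} M. R. Sampford (1953). Some inequalities on Mill's ratio and related functions. \emph{Ann. Math. Statist.} \textbf{24}, 130--132.

\end{thebibliography}

\end{document}
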